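\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\softO}{\widetilde O}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bd}{\bar\delta}

\title{Approximate Equilibria of Common-Value Colonel Blotto Games\\ in Expected Time Nearly Quadratic in $1/\varepsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous Colonel Blotto game, two players spread their budgets over $n$ battlefields, each of which goes to the higher bid, with ties split equally.
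When the players agree on the battlefield values, Bichler and Ghosh compute an $\varepsilon$-Nash equilibrium in $\softO(L+n_*^3/\varepsilon^6)$ bit operations, where $L$ is the input length and $n_*=\min\{n,1/\varepsilon\}$.
Equal budgets admit an explicit solution.
For arbitrary unequal budgets, we give a Las Vegas algorithm with expected cost $\softO(L+n_*/\varepsilon^2)$ and a deterministic algorithm with cost $\softO(L+n_*/\varepsilon^4)$.
The main step shows that an explicit set of polynomially many bids supports an approximate equilibrium.
We also obtain relative error $\varepsilon$ in the weaker player's payoff in time polynomial in $L$ and $1/\varepsilon$.
\end{abstract}

\section{Introduction}

Borel introduced the Colonel Blotto game in 1921~\cite{Bor21}.
Two players simultaneously divide their budgets among battlefields, and each collects the values of the battlefields on which it outbids the other.
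We study the classical version, in which the resource is divisible, ties are split equally, and both players assign the same value to each battlefield.

Bichler and Ghosh~\cite{BG26a} recently gave the first fully polynomial-time approximation scheme (FPTAS) for arbitrary budgets and values.
The obstacle is that payoffs jump at ties.
As they show, an exact equilibrium on an arbitrarily fine uniform grid can have constant regret in the continuous game.
Their algorithm therefore learns over exponentially many rational bids, and it solves knapsack problems in every iteration.
They ask whether its dependence on $1/\varepsilon$ can be improved.

We replace the term $n_*^3/\varepsilon^6$ in their running time by its cube root.
Polynomially many bids suffice if they are spaced nonuniformly, and the resulting finite games can be solved without computing best responses.

\subsection{Our results}

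Let $n\ge2$ be the number of battlefields, let the budgets be $1$ and $b<1$, and let the common values sum to one.
Write $L$ for the binary length of the input, including $\varepsilon$, and put $n_*=\min\{n,1/\varepsilon\}$.
The excluded cases $n=1$ and $b=1$ are solved by explicit strategies in \cite[Appendix~F.3]{BG26a}.

\paragraph{A faster FPTAS.}
Theorem~\ref{thm:main} computes an $\varepsilon$-Nash equilibrium within the bounds below, where $\softO$ hides polylogarithmic factors.
\begin{center}
\begin{tabular}{lll}
\toprule
Algorithm & Bit operations & Real-RAM operations\\
\midrule
\cite[Theorem~5.1]{BG26a}, deterministic & $\softO(L+n_*^3/\varepsilon^6)$ & $\softO(n+n_*^2/\varepsilon^5)$\\
Theorem~\ref{thm:main}, deterministic & $\softO(L+n_*/\varepsilon^4)$ & $\softO(n+n_*/\varepsilon^4)$\\
Theorem~\ref{thm:main}, Las Vegas (expected) & $\softO(L+n_*/\varepsilon^2)$ & $\softO(n+n_*/\varepsilon^2)$\\
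\bottomrule
\end{tabular}
\end{center}
In the Las Vegas bit bound, the exponent of $1/\varepsilon$ falls from $6$ to $2$ for fixed $n$, and from $9$ to $3$ for unrestricted $n$.
As in \cite{BG26a}, every sampled allocation respects the budget exactly, and the guarantee covers all continuous deviations.

\paragraph{Polynomially many candidate bids.}
For a game with $m$ battlefields, we construct a set of $\operatorname{poly}(m/\varepsilon)$ bids that supports an $\varepsilon$-Nash equilibrium (Sections~\ref{sec:bids} and~\ref{sec:transfer}).
The set depends on $b$, $m$ and $\varepsilon$, but not on the values.
The corresponding set in \cite[Lemma~5.5]{BG26a} contains all rationals in $[0,1]$ up to a denominator bound exponential in $m/\varepsilon$.

\paragraph{Relative error.}
The weaker player's value can be exponentially small in $L$, and then an additive guarantee says little about that player.
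Corollary~\ref{cor:relative} bounds both regrets by $\varepsilon$ times the weaker player's payoff, in time polynomial in $L$ and $1/\varepsilon$.
It follows from a reduction to the additive problem, and its polynomial is larger than those in the table.

\subsection{Further related work}

Explicit equilibria are known for two battlefields~\cite{GW50,MM15} and for equal battlefield values~\cite{Rob06}.
When $\max_j v_j\le b/2$, Perchet, Rigollet and Le Gouic~\cite{PRG24} compute approximate equilibria by coupling General Lotto marginals, and \cite[Theorem~4.1]{BG26a} computes exact ones in linear real-RAM time.
Our improvement matters for games outside such special cases.

The discrete two-player game with common values can be solved in time polynomial in the numbers of troops and battlefields~\cite{Ahm19,Beh23}.
Beaglehole et al.~\cite{Bea23} approximate it with polylogarithmic dependence on the budgets by sampling from multiplicative-weights distributions.
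Discrete variants with player-specific values or more players are PPAD-hard~\cite{BG26b,PK26}.

Three ideas in our proof come from \cite{BG26a}: using different finite sets for a player and its opponent, perturbing an allocation by noise of sum zero, and enforcing consistency through learned penalties on distribution functions.
There the perturbation serves a limiting argument.
Here we need a quantitative version that works for both players at once.

Our learning algorithm uses multiplicative weights~\cite{FS97} in the sampled self-play of Grigoriadis and Khachiyan~\cite{GK95}.
Its implementation adapts known devices: rejection sampling from slowly changing weights~\cite{Bou23}, lazy counters on canonical intervals~\cite{CQ19}, and trees that store the weights of an arrangement implicitly~\cite{AHRS24}.

\section{Model and preliminaries}

Players $A$ and $B$ have budgets $1$ and $b\in(0,1)$.
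The values $v_1,\dots,v_n$ are positive and sum to one.
A player with budget $c$ chooses an allocation in $\cX(c)=\{x\in\R^n_{\ge0}:\sum_jx_j\le c\}$.
Let $h(s,t)$ be $1$, $1/2$ or $0$ according as $s>t$, $s=t$ or $s<t$.
An allocation $y$ earns $\sum_jv_jh(y_j,x_j)$ against $x$.

\paragraph{Nash equilibrium.}
For a mixed strategy $P$ and an opposing budget $c$, put
\[
 U(P;c)=\sup_{y\in\cX(c)}\E_{x\sim P}\sum_jv_jh(y_j,x_j).
\]
A player's regret is the supremum of its gain from a unilateral deviation.
In an $\varepsilon$-Nash equilibrium, both regrets are at most $\varepsilon$.
The two regrets at $(P_A,P_B)$ are nonnegative and sum to $U(P_A;b)+U(P_B;1)-1$.
It therefore suffices to achieve
\begin{equation}\label{eq:goal}
 U(P_A;b)+U(P_B;1)\le1+\varepsilon .
\end{equation}

We mostly work with the payoff that awards every tie to the deviator:
\[
 f(x,y)=\sum_jv_j\ind\{y_j\ge x_j\}.
\]
This bounds the payoff of $y$ against $x$ from above and is nonincreasing in $x$.
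We extend $f$ to mixed strategies by taking expectations.
Throughout, $\|t\|$ is the distance from $t$ to the nearest integer.
It is subadditive and $1$-Lipschitz.

\paragraph{Input, output, and running time.}
We use the finite-bit and real-RAM models of \cite[Section~2.2]{BG26a}, with indexed storage.
The values, $b$ and $\varepsilon\in(0,1)$ are rational.
In the finite-bit model, arithmetic on $W$-bit rationals costs $\softO(W)$ and randomness comes from fair coins.
The output describes a sampler for each player.
A Las Vegas algorithm always returns a correct output, and only its running time is bounded in expectation.

\section{Technical overview}

\subsection{From exponentially many bids to polynomially many}

By Dirichlet's approximation theorem, we can rescale the budgets to $k_A-\delta$ and $k_B+\delta$, with integers $k_A,k_B=O(1/\varepsilon)$ and $|\delta|=O(\varepsilon)$.
Call the difference between a bid and its nearest integer its \emph{offset}.
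We show that a spending error is harmless if it is small \emph{relative to the offsets}.
The proof turns allocations that overspend slightly into allocations that underspend slightly, in such a way that the two players' losses nearly cancel.

There are two ways to save resources.
Suppose first that $A$'s offsets sum to $-\delta$ and $B$'s sum to $\delta$.
Then $A$ saves by multiplying its offsets by a common factor near one, and $B$ saves by using the reciprocal factor.
The two maps are inverse to each other, so a comparison lost by one player is gained by the other.
If a player's offsets have a different sum, some of them are large.
The player then adds opposite noise to pairs of bids, which conceals a small reduction of those bids.
A randomized rounding chooses between the two methods so that, apart from rare failures, the distribution of each new bid depends only on the old bid on that battlefield.

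Offsets may therefore be floating-point numbers with short mantissas, and only $\softO(1/\varepsilon)$ exponents are needed.
The resulting bids can be exponentially close to one another, but there are only polynomially many of them.

\subsection{Learning without best responses}

We arrange the battlefields as the leaves of a binary tree.
At each internal node, one learner chooses the amounts given to the two children.
A second learner penalizes the first if, in distribution, these amounts exceed what the parent supplies.
Sorting and matching the choices from $T=\softO(1/\varepsilon^2)$ rounds then gives feasible allocations, at a payoff loss no larger than the penalties.

Each learner distinguishes only $\softO(\sqrt T)$ values of each of its two amounts, so its actions form a square array of that side length.
Its weights change appreciably only $\softO(\sqrt T)$ times.
Each change affects a region bounded by monotone staircases and can be applied in time $\softO(\sqrt T)$.
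All $T$ rounds thus cost $\softO(T)$ per learner.

\section{A faster approximation scheme}

\begin{theorem}\label{thm:main}
Consider a Colonel Blotto game with $n\ge2$ battlefields, common rational values, and a rational budget ratio $b\in(0,1)$, and let $\varepsilon\in(0,1)$ be rational.
A Las Vegas algorithm computes strategies satisfying \eqref{eq:goal}, and hence an $\varepsilon$-Nash equilibrium, in
\[
 \softO\!\left(L+\frac{n_*}{\varepsilon^2}\right)
\]
expected bit operations.
A deterministic algorithm does so in $\softO(L+n_*/\varepsilon^4)$ bit operations.
In the real-RAM model, both bounds hold with $n$ in place of $L$.

The strategy descriptions have $\softO(L+n_*/\varepsilon^2)$ bits.
Every draw of an allocation uses $O(\log(2/\varepsilon))$ random bits and $\softO(n(L+1/\varepsilon))$ bit operations.
\end{theorem}

\paragraph{Algorithm overview.}
Fix a power of two $e$ with $\varepsilon/128<e\le\varepsilon/64$.
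(The exponential function is always written $\exp$.)
We reduce the game to $O(n_*)$ battlefields and rescale the budgets.
We then define one finite game for each player and solve it to accuracy $e$.
When $|\delta|$ is extremely small, a final rounding adjusts one of the two strategies.

\subsection{Reducing the battlefields and values}\label{sec:reduce}

As in \cite[Section~5.1]{BG26a}, put $a_j=\lceil nv_j/e\rceil$ and $v'_j=a_j/\sum_ia_i$.
These values have $O(\log(n/e))$ bits.
Since $n/e\le\sum_ia_i<n/e+n$, they satisfy $\sum_j|v'_j-v_j|\le2e$.

Each battlefield with $v'_j>e$ forms its own group.
Scan the others, closing a group as soon as its value exceeds $e$.
The \emph{reduced game} has one battlefield of value $v_G=\sum_{j\in G}v'_j$ for each group $G$.
All groups but one have value above $e$, and a group with several members has value at most $2e$.
The number $m$ of groups therefore satisfies $2\le m\le\min\{n,1/e\}$.
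We \emph{lift} a reduced allocation $x$ by bidding $x_Gv'_j/v_G$ on each $j\in G$, which preserves total spending.

The next proof uses the standard vertex argument for multiple-choice knapsack, which also appears in \cite[Section~3.2]{BG26b}.

\begin{lemma}\label{lem:lift}
For every strategy $P$ of the reduced game and every $c\ge0$, lifting $P$ to the original game increases $U(P;c)$ by at most $4e$.
\end{lemma}

\begin{proof}
Changing $v$ to $v'$ accounts for $2e$.
Fix a deviation $y\in\cX(c)$.
Comparing $y_j$ with the lifted bid is equivalent to comparing $y_jv_G/v'_j$ with $x_G$.
Under the values $v'$, the payoff of $y$ thus equals the payoff in the reduced game from bidding $y_jv_G/v'_j$ on $G$ with probability $v'_j/v_G$.
These random bids have expected total at most $c$.

Keep the bid amounts and maximize the payoff over their probabilities, subject to this bound on the expected total.
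Besides nonnegativity, this linear program has $m+1$ constraints.
At an optimal vertex, at most one group therefore has a random bid, and that group has several members.
Bidding zero there loses at most $2e$ and leaves a feasible pure deviation in the reduced game.
\end{proof}

Until the proof of Theorem~\ref{thm:main}, we work in the reduced game and call its values $v_1,\dots,v_m$.

\subsection{Turning overspending into slack}\label{sec:exchange}

Let $k_B/k$ be the last continued-fraction convergent of $b/(1+b)$ with denominator $k\le1/e$.
Put $k_A=k-k_B$ and $\delta=kb/(1+b)-k_B$, so that $|\delta|\le e$.
Multiplying all bids by $k/(1+b)$ preserves payoffs and makes the budgets $k_A-\delta$ and $k_B+\delta$.

Let $\mu$ be the largest power of two with $m\mu\le e$, and set
\[
 \gamma=\mu^5,\qquad\theta=\mu^6,\qquad\Gamma=\mu^{-7},\qquad\delta_0=\Gamma^{-1/e}.
\]
Our argument needs $|\delta|\ge\delta_0$, so we use the auxiliary budgets
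\[
 c_A=k_A-\bd,\qquad c_B=k_B+\bd,\qquad\text{where}\quad
 \bd=\begin{cases}\max\{\delta,\delta_0\},&\delta\ge0,\\ \min\{\delta,-\delta_0\},&\delta<0.\end{cases}
\]
Both lie in $[|\bd|,k+e]$, because $k_A\ge1$ and because $k_B=0$ forces $\delta>0$.
For $x\in\R^m_{\ge0}$ and $c\in\{c_A,c_B\}$, define
\[
 s(x)=|\bd|+\sum_j\|x_j\|,\qquad
 \cX^{\pm}(c)=\Bigl\{x\in\R^m_{\ge0}:\sum_jx_j\le c\pm\gamma s(x)\Bigr\}.
\]
Note that $s(x)\le m$ and $0\in\cX^-(c)$.
The next lemma is used only in the analysis.

\begin{lemma}\label{lem:exchange}
There are random maps $x\mapsto x'$ from $\cX^+(c_A)$ to $\cX^-(c_A)$ and $y\mapsto y'$ from $\cX^+(c_B)$ to $\cX^-(c_B)$ such that, for all $x$, $y$ and $j$,
\[
 \Prob(x'_j>y_j)+\Prob(y'_j>x_j)\ge1-20e .
\]
\end{lemma}

\begin{proof}
Both players use the same construction.
Write the player's budget as $c=\kappa+\sigma|\bd|$, where $\kappa$ is $k_A$ or $k_B$ and $\sigma\in\{-1,1\}$.
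The two players have opposite signs $\sigma$.
If an allocation spends less than $c$, first raise one of its bids until it spends $c$.
The claimed inequality for the raised allocations implies it for the original ones.
We may thus assume $c\le\sum_jx_j\le c+\gamma s(x)$, so that $|\sum_jx_j-\kappa|\le2e$.

\paragraph{The map.}
Draw independent uniform variables $\omega\in[0,1)$, $\xi\in[\mu^3,2\mu^3]$ and $\zeta\in[-\mu,\mu]$.
Round $x$ to multiples of $1/2$ by systematic sampling~\cite{Mad49}:
\[
 z_j=\tfrac12\Bigl\lfloor\omega+2\sum_{i\le j}x_i\Bigr\rfloor-\tfrac12\Bigl\lfloor\omega+2\sum_{i<j}x_i\Bigr\rfloor .
\]
Then $2z_j\in\{\lfloor2x_j\rfloor,\lceil2x_j\rceil\}$ and $\E z_j=x_j$.
The sum telescopes, so $\sum_jz_j=\kappa$ except with probability $2|\sum_jx_j-\kappa|\le4e$.

Call $j$ \emph{pinned} if $z_j$ is an integer and \emph{free} otherwise.
Coordinate $j$ is free with probability $2\|x_j\|$.
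If it is pinned, then $z_j$ is the integer nearest to $x_j$, and we write $o_j=x_j-z_j$ for its offset.
Put
\[
 \tilde x_j=\begin{cases}
 z_j+o_j\exp(-\sigma\xi-\mu^4\sgn o_j)+\gamma|\bd|,&j\text{ pinned},\\
 x_j\pm\zeta-\mu^2,&j\text{ free},
 \end{cases}
\]
where the signs alternate along the free coordinates.
In both cases $|\tilde x_j-x_j|\le2\mu$.

The construction \emph{fails} if $\sum_jz_j\ne\kappa$ or some $\tilde x_j$ is negative.
Set $x'=0$ on failure and $x'=\tilde x$ otherwise.
A negative coordinate must be free and have $x_j<2\mu$, and such a coordinate is free with probability at most $4\mu$.
Failure therefore has probability at most $4e+4m\mu\le8e$.

\paragraph{The budget.}
Suppose the construction does not fail.
Let $\lambda=\exp(-\sigma\xi)$, so that $|\lambda-1|\le3\mu^3$ and $\lambda\sigma\le\sigma-\mu^3/2$.
For either sign of $o$, we have $o\exp(-\mu^4\sgn o)\le o-\mu^4|o|/2$.
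Each pinned coordinate thus satisfies
\begin{equation}\label{eq:pinned}
 \tilde x_j\le z_j+\lambda o_j-\mu^4|o_j|/4+\gamma|\bd|.
\end{equation}
If all coordinates are pinned, then $\sum_jo_j\le\sigma|\bd|+\gamma s(x)$.
Summing \eqref{eq:pinned} gives
\begin{align*}
 \sum_j\tilde x_j&\le c-(\mu^3/2-m\gamma)|\bd|-\frac{\mu^4}4\sum_j|o_j|+2\gamma s(x)\\
 &\le c-(\mu^4/4-2\gamma)s(x)\le c-2\gamma s(x).
\end{align*}
Also $s(\tilde x)\le(1+m\gamma)|\bd|+2\sum_j|o_j|\le2s(x)$, so $\tilde x\in\cX^-(c)$.

Otherwise the number of free coordinates is positive.
It is even because $\sum_jz_j$ is an integer, so the terms $\pm\zeta$ cancel.
By \eqref{eq:pinned}, a pinned coordinate increases by at most $2\mu^3$.
Hence
\[
 \sum_j\tilde x_j\le c+m\gamma+2m\mu^3-2\mu^2\le c-m\gamma\le c-\gamma s(\tilde x).
\]

\paragraph{The comparison.}
Fix $j$ and write $t=x_j$ and $t'=y_j$.
The two failure events cost at most $16e$, and $6\mu\le3e$.
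It thus suffices to prove
\begin{equation}\label{eq:compare}
 \Prob(\tilde x_j>t')+\Prob(\tilde y_j>t)\ge(1-4\mu)(1-2\mu).
\end{equation}
If $|t-t'|>2\mu$, one of the two events is certain, so assume $|t-t'|\le2\mu$.
The probabilities $\pi=2\|t\|$ and $\pi'=2\|t'\|$ of being free then differ by at most $4\mu$.

Condition each event in \eqref{eq:compare} on its own coordinate being free.
Since $\zeta$ is symmetric and independent of $\omega$, the conditional probabilities sum to
\[
 \Prob(\zeta>t'-t+\mu^2)+\Prob(\zeta<t'-t-\mu^2)\ge1-\mu .
\]
If an odd multiple of $1/2$ lies between $t$ and $t'$, endpoints included, then $\min\{\pi,\pi'\}\ge1-4\mu$ and \eqref{eq:compare} follows.

Otherwise $t$ and $t'$ have the same nearest integer, with offsets $o$ and $o'$.
Condition each event on its own coordinate being pinned.
If $o\ge0\ge o'$, the term $\gamma|\bd|$ makes $\tilde x_j>t'$ certain, and the case $o'\ge0\ge o$ is symmetric.
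If $oo'>0$, let $\sigma$ be the sign of player $A$ and consider the inequalities
\[
 -\sigma\xi\ge\ln(o'/o)+\mu^4,\qquad -\sigma\xi\le\ln(o'/o)-\mu^4 .
\]
For positive offsets, the first, applied to $A$'s draw of $\xi$, implies $\tilde x_j>t'$.
The second, applied to $B$'s draw, implies $\tilde y_j>t$.
For negative offsets, the two inequalities exchange roles.
Together they omit an interval of length $2\mu^4$ from a range of length $\mu^3$, so the conditional probabilities sum to at least $1-2\mu$.

Weight the free and pinned bounds by $\min\{\pi,\pi'\}$ and $\min\{1-\pi,1-\pi'\}$, respectively.
These weights sum to at least $1-4\mu$, which proves \eqref{eq:compare}.
\end{proof}

\subsection{Candidate bids and two finite games}\label{sec:bids}

Divide each of the intervals $[0,\delta_0],[\delta_0,2\delta_0],[2\delta_0,4\delta_0],\dots,[1/4,1/2]$ into $1/\theta$ equal parts, and let $F$ be the set of all endpoints.
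The \emph{candidate bids} form the set
\[
 \cS=\{t\in[0,k+1]:\|t\|\in F\},\qquad
 |\cS|=1+\frac{2(k+1)}\theta\log_2\frac1{\delta_0}=\operatorname{poly}(m/e).
\]
Write $\lceil t\rceil_\cS$ and $\lfloor t\rfloor_\cS$ for $t\ge0$ rounded up and down to $\cS$, with both equal to $k+1$ when $t>k+1$.
For $t\le k+1$, either rounding moves $t$ by at most $\theta(\|t\|+\delta_0)$.

To keep partial sums in $\cS$ as well, define two approximate additions:
\[
 g^+(t,t')=\bigl\lceil t+t'+\theta(\|t\|+\|t'\|)\bigr\rceil_\cS,\qquad
 g^-(t,t')=\bigl\lfloor t+t'-\theta(\|t\|+\|t'\|)\bigr\rfloor_\cS .
\]
Both are nondecreasing in each argument and vanish at $(0,0)$.

Fix a balanced binary tree whose leaves are the battlefields.
The \emph{upper total} of $x\in\cS^m$ is the value at the root when we put $x$ at the leaves and apply $g^+$ at every internal node.
The \emph{lower total} uses $g^-$.
The \emph{candidate allocations} $X_c$ are the vectors in $\cS^m$ with upper total at most $c$.
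The \emph{response allocations} $Y_c$ are those with lower total at most $c$.
A response allocation may overspend.

\begin{lemma}\label{lem:totals}
Let $c\in\{c_A,c_B\}$, and apply roundings to vectors coordinatewise.
\begin{enumerate}
\item[(a)] Every $x\in X_c$ satisfies $\sum_j(x_j+\theta\|x_j\|)\le c$.
\item[(b)] If $y\in\R^m_{\ge0}$ and $\sum_j(y_j-\theta\|y_j\|)\le c$, then $\lfloor y\rfloor_\cS\in Y_c$.
\item[(c)] If $x\in\cX^-(c)$, then $\lceil x\rceil_\cS\in X_c$.
\item[(d)] $Y_c\subseteq\cX^+(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a node has value $k+1$, so do all its ancestors.
Since $c<k+1$, no rounded quantity exceeds $k+1$ when we evaluate a member of $X_c$ or $Y_c$.
For (a), sum the inequalities $g^+(t,t')\ge t+t'+\theta(\|t\|+\|t'\|)$ over the tree.
For (b), sum the corresponding upper bounds on $g^-$ and use that $t-\theta\|t\|$ is increasing.

For (c), evaluate the upper total of $\lceil x\rceil_\cS$.
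For (d), evaluate the lower total of $x\in Y_c$.
In both cases put $s=s(x)$.
We claim that each node adds at most $4\theta s$ to the difference between the computed total and the exact sum of the $x_j$ below it.
This is clear at a leaf.
At an internal node, the children's values $t,t'$ have combined error at most $8m\theta s\le s/2$ by induction.
Subadditivity gives $\|t\|+\|t'\|+\delta_0\le3s/2$.
The correction $\theta(\|t\|+\|t'\|)$ is thus at most $3\theta s/2$, and the rounding adds at most $\theta(1+\theta)3s/2\le2\theta s$.
In case (c), the rounding bound applies because the rounded quantity is at most $\sum_jx_j+8m\theta s\le c$.

The error at the root is therefore at most $8m\theta s\le\gamma s$, which proves (c) and (d).
\end{proof}

Define the values of the two finite games by
\[
 C_A=\min_{P\text{ on }X_{c_A}}\ \max_{y\in Y_{c_B}}f(P,y),\qquad
 C_B=\min_{P\text{ on }X_{c_B}}\ \max_{y\in Y_{c_A}}f(P,y).
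\]
In each game the opponent wins all ties and has a relaxed budget.
These advantages are worth little.

\begin{lemma}\label{lem:values}
$C_A+C_B\le1+20e$.
\end{lemma}

\begin{proof}
The finite minimax theorem gives a distribution $Q$ on $Y_{c_B}$ with $f(x',Q)\ge C_A$ for every $x'\in X_{c_A}$.
By Lemma~\ref{lem:totals}(c) and monotonicity, this inequality holds for every $x'\in\cX^-(c_A)$.
Likewise, some distribution $P$ on $Y_{c_A}$ satisfies $f(y',P)\ge C_B$ for every $y'\in\cX^-(c_B)$.

Draw $x\sim P$ and $y\sim Q$ independently.
By Lemma~\ref{lem:totals}(d), we can apply the maps of Lemma~\ref{lem:exchange} with fresh randomness.
Then
\[
 C_A+C_B\le\E[f(x',y)+f(y',x)]
 =\sum_jv_j\bigl(2-\Prob(x'_j>y_j)-\Prob(y'_j>x_j)\bigr)\le1+20e.\qedhere
\]
\end{proof}

\subsection{Computing the strategy distributions}\label{sec:solve}

Fix one of the two finite games.
Write $X=X_c$ and $Y=Y_{c'}$ for its allocation sets and $C$ for its value.

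\begin{lemma}\label{lem:solve}
One can compute a list of $T=\softO(1/e^2)$ members of $X$, with $T$ a power of two, whose uniform distribution $P$ satisfies $\max_{y\in Y}f(P,y)\le C+e$.
Given $\lfloor c\rfloor_\cS$ and $\lfloor c'\rfloor_\cS$, this takes $\softO(m/e^2)$ expected bit operations by a Las Vegas algorithm, or $\softO(m/e^4)$ deterministically.
\end{lemma}

Number the candidate bids in increasing order, and pad the list with copies of $k+1$.
This gives a set of codes $I=\{0,\dots,2^\ell-1\}$ with $\ell=O(\log(1/e))$.
No member of $X$ or $Y$ uses the bid $k+1$, so we may identify bids with codes.

Although a bid can have $\softO(1/e)$ binary digits, $g^+$ and $g^-$ can be evaluated on codes in time polynomial in $\ell$.
Each bid is an integer plus a number $a2^{-r}$, where $a$ and $r$ have $O(\ell)$ bits and are read off from the code.
We round by binary search over $I$, and each step asks for the sign of a sum of constantly many such numbers.
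If the term of largest magnitude exceeds the next by a sufficiently large constant factor, it determines the sign.
Otherwise their exponents differ by $O(\ell)$, so we add them exactly and repeat.

All learners use the following lemma, proved in Appendix~\ref{app:learner}.
In its statement, $\softO$ hides factors polynomial in $\ell$, $\log T$, the bit lengths of $\alpha$ and $\alpha'$, and the cost of evaluating $g$.

\begin{lemma}\label{lem:learner}
Let $g:I^2\to I$ be nondecreasing in each argument, let $\alpha,\alpha'\ge0$ be rationals with $\alpha+\alpha'\le1$, and let $T\ge(\ell+1)^2$ be a power of four.
Suppose that gain functions
\begin{equation}\label{eq:gain}
 G_t(a,a')=\alpha\ind\{a\ge\tau_{t,1}\}+\alpha'\ind\{a'\ge\tau_{t,2}\}-\ind\{g(a,a')\ge\tau_{t,3}\},
 \qquad t=1,\dots,T,
\end{equation}
with thresholds in $\{0,\dots,2^\ell\}$, are revealed one at a time.
There are distributions $p_t$ on $I^2$, each determined by $G_1,\dots,G_{t-1}$, with the following properties.
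\begin{enumerate}
\item[(a)] In deterministic time $\softO(T)$, one can compute a number $\Psi^*$ with
\[
 \max_{a,a'}\sum_tG_t(a,a')\le\Psi^*\le\sum_t\E_{p_t}G_t+(5\ell+2)\sqrt T .
\]
\item[(b)] Drawing one sample in every round, from a distribution within total variation distance $1/T$ of $p_t$, takes expected time $\softO(T)$ over all rounds together.
\item[(c)] A rational distribution within distance $1/T$ of $p_t$, supported on $\softO(T)$ pairs and with a common denominator of $\softO(1)$ bits, can be listed in deterministic time $\softO(T)$ per round.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
For a node $u$ of the tree, let $w_u$ be the total value of the battlefields below it.
The weights of the internal nodes sum to at most $\lceil\log_2m\rceil$.
Side $X$ uses the operation $g=g^+$, and side $Y$ uses $g=g^-$.

\paragraph{The learners.}
Each side has two learners at every internal node $u$.
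The \emph{splitter} chooses a pair $(a,a')\in I^2$.
These numbers are the \emph{supplies} of the two children, and $g(a,a')$ is the \emph{demand} $D_u$ of $u$.
Write $S_u$ for the supply of $u$.
The supply of the root is $\lfloor c\rfloor_\cS$ on side $X$ and $\lfloor c'\rfloor_\cS$ on side $Y$.
The supplies of the leaves form vectors $x$ and $y$.
The \emph{auditor} at $u$ chooses a threshold $\tau_u\in I$.
With superscripts indicating the side, put
\[
 \Delta_u=\ind\{D_u\ge\tau_u\}-\ind\{S_u\ge\tau_u\},\qquad
 \Phi=f(x,y)+\sum_uw_u\Delta^X_u-\sum_uw_u\Delta^Y_u .
\]
The $Y$-splitters and $X$-auditors form a team that maximizes $\Phi$.
The other learners form a team that minimizes it.
Each indicator in $\Phi$ involves at most one learner from each team.

A learner at $u$ takes as its gain the terms involving its action, negated if it minimizes, and divided by $w_u$.
Up to an additive constant, this gain has the form \eqref{eq:gain}.
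For a splitter, $\alpha$ and $\alpha'$ are the children's weights divided by $w_u$.
At a leaf on side $X$ we use $-\ind\{y_j\ge a\}=\ind\{a\ge y_j+1\}-1$.
An auditor choosing $a$ gains $\ind\{a\ge S_u+1\}-\ind\{a\ge D_u+1\}$, which is \eqref{eq:gain} with $\alpha=1$, $\alpha'=0$ and $g(a,a')=a$.

Run all learners for $T$ rounds.
For learner $i$, let $w_i$ be the weight of its node, and let $R_i$ be its number $\Psi^*$ minus its realized total gain.
Thus $R_i$ is a computable upper bound on its regret.
Put $R=\sum_iw_iR_i$.

\paragraph{Forming feasible allocations.}
For each side and internal node $u$, let
\[
 V_u=\max_{\tau\in I}\sum_{t=1}^T\bigl(\ind\{D_{u,t}\ge\tau\}-\ind\{S_{u,t}\ge\tau\}\bigr)\ge0 .
\]
Sort the $T$ demands and the $T$ supplies of $u$ in decreasing order.
Taking $\tau$ to be the $(i+V_u)$th demand shows that this demand is at most the $i$th supply.
Pair these two for each $i\le T-V_u$.
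Pair the remaining $V_u$ supplies and demands arbitrarily, and mark those pairs.

From each of the $T$ root supplies, follow its pair to a round of the root's splitter.
Pass that round's two supplies to the children, and continue down the tree.
This arranges the $T$ bids on each battlefield into $T$ allocations.
Set to zero all bids below a marked pair.
By induction from the leaves and monotonicity of $g$, the total computed at each node is at most its supply.
We therefore obtain uniform distributions $P$ on a list in $X$ and $Q$ on a list in $Y$.
On either side, setting bids to zero changes $f$ against any fixed allocation by at most $\sum_uw_uV_u/T$.

\paragraph{The payoff bound.}
Let $x^t$, $y^t$ and $\Phi_t$ be the leaf supplies and the value of $\Phi$ in round $t$.
Fix $y\in Y$ and consider the following constant actions for the maximizing team.
Each $Y$-splitter plays the lower totals of $y$ at its two children, so that $\Delta^Y_u\le0$ for every threshold.
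Each $X$-auditor plays a threshold attaining $V_u^X$.
No term of $\Phi$ involves two members of the team, so their regrets add, and
\[
 Tf(P,y)\le\sum_tf(x^t,y)+\sum_uw_uV^X_u\le\sum_t\Phi_t+\sum_{i\text{ maximizing}}w_iR_i .
\]
In the same way, every $x\in X$ satisfies
\[
 Tf(x,Q)\ge\sum_tf(x,y^t)-\sum_uw_uV^Y_u\ge\sum_t\Phi_t-\sum_{i\text{ minimizing}}w_iR_i .
\]
Since $\min_{x\in X}f(x,Q)\le C$, every run satisfies
\begin{equation}\label{eq:gap}
 0\le\max_{y\in Y}f(P,y)-C\le R/T .
\end{equation}

\paragraph{The Las Vegas algorithm.}
In each round, let the learners sample independently by Lemma~\ref{lem:learner}(b).
Given the past, a learner's action is independent of its gain function.
Hence $\E R_i\le(5\ell+2)\sqrt T+2$, and
\[
 \E R\le R^*:=4\lceil\log_2m\rceil(5\ell+4)\sqrt T .
\]
Let $T$ be the least power of four with $2R^*\le eT$, so that $T=O(\ell^2\log^2m/e^2)$.
By \eqref{eq:gap}, $R$ is nonnegative, and Markov's inequality gives $R\le eT$ with probability at least $1/2$.
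Repeat the run until this test succeeds.
Each run, including the sorting, takes expected time $\softO(mT)$.

\paragraph{The deterministic algorithm.}
In each round, list the distributions $\hat p_i$ of Lemma~\ref{lem:learner}(c).
As a function of the learners' actions $a_i$, the quantity
\[
 \sum_iw_i\bigl(\E_{\hat p_i}G_i-G_i(a_i)\bigr)
\]
has mean zero under independent draws from the $\hat p_i$.
Fix the actions one at a time so that its conditional expectation never increases.

Each action occurs in constantly many terms, and each term compares two numbers.
After tabulating the distribution functions of $a$, $a'$ and $g(a,a')$ under every $\hat p_i$, we can evaluate the conditional expectation of a term by binary search.
A round thus takes time $\softO(mT)$.
The displayed quantity is nonpositive in every round, so Lemma~\ref{lem:learner}(a) gives $R\le R^*\le eT$.
The total time is $\softO(mT^2)$.
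\end{proof}

\subsection{Returning to the original budgets}\label{sec:transfer}

When $|\delta|<\delta_0$, the auxiliary budgets favor one player.
We remove this advantage by moving that player's nearly integral bids to integers.

\begin{lemma}\label{lem:snap}
Let $\kappa,\kappa'\ge0$ be integers.
Suppose that every $x$ in the support of $P$ satisfies $\sum_j(x_j+\theta\|x_j\|)\le\kappa+\delta_0$.
Suppose also that $f(P,y)\le W$ for every $y\in\R^m_{\ge0}$ with $\sum_j(y_j-\theta\|y_j\|)\le\kappa'-\delta_0$.

Draw $x\sim P$ and, independently, a uniform $r\in\{\Gamma^{-1},\Gamma^{-2},\dots,\Gamma^{-1/e}\}$.
If $\max_j\|x_j\|\in(r,\Gamma r]$, put $\hat x=0$.
Otherwise obtain $\hat x$ by moving each $x_j$ with $\|x_j\|\le r$ to its nearest integer.
Then $\hat x\in\cX(\kappa)$, and $\E f(\hat x,y)\le W+3e$ for every $y\in\R^m_{\ge0}$ with $\sum_jy_j<\kappa'$.
\end{lemma}

\begin{proof}
Write $\rho(x)=\max_j\|x_j\|$.
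We use $\delta_0\le r$, $(m+1)r<1/2$ and $\theta\Gamma=1/\mu\ge m+2$.
If $\rho(x)\le r$, then $\sum_j\hat x_j$ is an integer less than $\kappa+1$.
If $\rho(x)>\Gamma r$, then $\sum_j\hat x_j\le\kappa+\delta_0-\theta\Gamma r+mr\le\kappa$.
Thus $\hat x\in\cX(\kappa)$.

Fix $y$ with $\sum_jy_j<\kappa'$, so that $\kappa'\ge1$.
We construct a vector $y'$, depending only on $y$ and $r$, to which the hypothesis applies.
It will satisfy
\begin{equation}\label{eq:snap}
 y_j\ge\hat x_j\quad\Longrightarrow\quad y'_j\ge x_j
\end{equation}
unless one of $\rho(x)$, $\rho(y)$ and $\|x_j\|$ lies in $(r,\Gamma r]$.
These intervals are disjoint for different $r$, so the exception has probability at most $3e$.
This gives $\E f(\hat x,y)\le\E f(P,y')+3e\le W+3e$.

If $\rho(y)\in(r,\Gamma r]$, take $y'=0$.
If $\rho(y)>\Gamma r$, take $y'_j=y_j+r$ for all $j$.
Then \eqref{eq:snap} holds, and
\[
 \sum_j(y'_j-\theta\|y'_j\|)\le\kappa'+mr-\theta(\Gamma-1)r\le\kappa'-\delta_0 .
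\]

Finally suppose $\rho(y)\le r$.
Let $i_j$ be the integer nearest to $y_j$, so that $\sum_ji_j\le\kappa'$, and put $y'_j=i_j+r$.
This satisfies \eqref{eq:snap}, because $y_j\ge\hat x_j$ means that either $x_j\le y_j$ or $x_j$ is within $r$ of an integer at most $i_j$.
If $\sum_ji_j<\kappa'$, then $\sum_jy'_j\le\kappa'-\delta_0$.
If $\sum_ji_j=\kappa'$, choose one $j$ with $y_j<i_j$ and lower $y'_j$ to $i_j-mr\ge0$.
The total becomes $\kappa'-r$.
For this $j$, the inequality $y_j\ge\hat x_j$ forces $x_j<i_j-r$.
So \eqref{eq:snap} can fail only if $\|x_j\|\in(r,mr)$, which is one of the exceptions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Reduce and rescale the game, and apply Lemma~\ref{lem:solve} to both finite games.
This gives strategies $P_A,P_B$ with payoff bounds $W_A=C_A+e$ and $W_B=C_B+e$.
By Lemma~\ref{lem:values}, $W_A+W_B\le1+22e$.

Both strategies use bids in $\cS$, so rounding a deviation down to $\cS$ leaves $f$ unchanged.
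By Lemma~\ref{lem:totals}(b), each bound therefore holds against every real vector $y\ge0$ with $\sum_j(y_j-\theta\|y_j\|)\le c'$, where $c'$ is the opponent's auxiliary budget.
Lemma~\ref{lem:totals}(a) bounds the player's own spending.
There are three cases.

If $|\delta|\ge\delta_0$, the auxiliary budgets are the true rescaled budgets, and we keep both strategies.

If $-\delta_0<\delta<0$, then $c_A=k_A+\delta_0$ exceeds $A$'s budget and $c_B=k_B-\delta_0$ is below $B$'s.
Thus $P_B$ is feasible and keeps its bound.
Apply Lemma~\ref{lem:snap} to $P_A$ with $(\kappa,\kappa')=(k_A,k_B)$.
Player $A$'s budget exceeds $k_A$ and $B$'s is less than $k_B$, so the result is feasible and concedes at most $W_A+3e$.

If $0\le\delta<\delta_0$, keep $P_A$ and apply the lemma to $P_B$ with $(\kappa,\kappa')=(k_B,k_A)$.
The same argument applies, except that for $\delta=0$ a deviation $y$ of $A$ can spend exactly $k_A$.
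In that case $k_A>k_B$, since $b<1$.
If $y$ has one positive coordinate, lowering it slightly changes no comparison.
Otherwise choose two positive coordinates, and form two deviations by slightly lowering one or the other.
The new strategy of $B$ has finite support, so only ties are affected.
The average of $f$ over the two deviations counts each tie of $y$ with weight at least $1/2$.
It therefore bounds the payoff of $y$, and it is at most $W_B+3e$.

In all cases the two supremum payoffs sum to at most $1+25e$.
Undo the scaling and lift both strategies.
By Lemma~\ref{lem:lift}, the sum becomes at most $1+33e<1+\varepsilon$, which is \eqref{eq:goal}.

The input is used only to find $e$, round and group the values, perform $O(\log(1/e))$ steps of Euclid's algorithm, and compute the auxiliary budgets and locate them in $\cS$.
This takes $\softO(L+1/e)$ bit operations.
It takes $\softO(n+1/e)$ real-RAM operations if we compute integer parts by binary search, stopping Euclid's algorithm once a denominator would exceed $1/e$.
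The remaining computation uses short integers and is covered by Lemma~\ref{lem:solve}, with $m=O(n_*)$.

The descriptions store the input, the groups, and two lists of $mT$ codes.
A draw chooses a list entry and, if needed, a scale $r$, using at most $\log_2T+\log_2(1/e)$ random bits.
It then decodes $m$ bids of $\softO(1/e)$ bits each, adjusts them as in Lemma~\ref{lem:snap} if needed, and writes $n$ rescaled coordinates.
This takes $\softO(n(L+1/\varepsilon))$ bit operations.
\end{proof}

\subsection{Extension to relative error}

The following reduction uses Theorem~\ref{thm:main} only as an additive approximation scheme.

\begin{corollary}\label{cor:relative}
Under the assumptions of Theorem~\ref{thm:main}, one can compute, in deterministic time polynomial in $L$ and $1/\varepsilon$, strategies with
\[
 U(P_A;b)\le(1+\varepsilon)\bigl(1-U(P_B;1)\bigr).
\]
In particular, each regret is at most $\varepsilon$ times the expected payoff of $B$.
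\end{corollary}

\begin{proof}
Order the values so that $v_1\ge\dots\ge v_n$, and let $q\ge1$ be the largest integer with $qb<1$.
If $n\le q$, then $A$ wins everything by bidding $1/n$ on each battlefield, and both sides are zero.

Otherwise put $\nu=v_{q+1}$ and $M=8n^2/\varepsilon$, and cap every value at $M\nu$.
The capped values sum to at most $nM\nu$.
Apply Theorem~\ref{thm:main} to their normalization with accuracy $\varepsilon/(8n^2M)$, obtaining strategies $P$ and $P_B$.
Measured in the unnormalized capped values, let $W$ be $B$'s supremum payoff against $P$, and let $w$ be the payoff that $P_B$ guarantees.
Then $W-w\le\varepsilon\nu/(8n)$.

Every allocation of $A$ bids at most $b$ on one of the first $q+1$ battlefields.
By bidding $b$ on a uniformly random one of them, $B$ earns at least $\nu/(2n)$.
Hence $W\ge\nu/(2n)$ and $w\ge(1-\varepsilon/4)W$.
The original values are at least the capped ones, so $1-U(P_B;1)\ge w$.

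Against $P$, bidding $b$ on a battlefield $j$ whose value was capped earns at least $M\nu\,\Prob(x_j\le b)/2$.
So, except with probability at most $2nW/(M\nu)$, a draw from $P$ bids more than $b$ on all such battlefields.
On those draws, $B$'s payoff is the same in both games.
Define $P_A$ by replacing every other draw with the allocation that bids $1/q$ on the first $q$ battlefields, which concedes at most $n\nu$.
Then
\[
 U(P_A;b)\le W+2n^2W/M=(1+\varepsilon/4)W\le(1+\varepsilon)w .\qedhere
\]
\end{proof}

\section{Conclusion}

For two players with common values and unequal budgets, polynomially many bids support an $\varepsilon$-Nash equilibrium, and one can be found in expected time $\softO(L+n_*/\varepsilon^2)$.
We have not optimized the logarithmic factors, and we prove no matching lower bound.
We do not know whether the factor $n_*$ can be removed, or whether a deterministic algorithm can match the Las Vegas bound.

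\appendix
\section{Proof of Lemma~\ref{lem:learner}}\label{app:learner}

Put $\eta=1/\sqrt T$, $H=\lfloor\sqrt T/(\ell+1)\rfloor\ge1$ and $K=1+T/H=O(\ell\sqrt T)$.
Let $\Psi(a,a')$ be the sum of the gains revealed so far.

\subsection{The distributions and their regret}

For each of the two coordinates, maintain a partition of $I$ into dyadic intervals, initially $\{I\}$.
After round $t$, charge $\tau_{t,1}$ to the interval containing it in the first partition, and do the same for $\tau_{t,2}$ in the second.
A threshold equal to $2^\ell$ is ignored.
When an interval with more than one element has received $H$ charges, replace it by its two halves, which start with no charges.
Each partition has at most $K$ intervals.

A \emph{cell} is a product $J\times J'$ of current intervals, and its \emph{corner} is $(\min J,\min J')$.
Every past threshold in $J$ was charged to $J$ or to one of its ancestors.
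If $J$ has more than one element, there are at most $\ell H\le\sqrt T$ such thresholds.
The same holds for $J'$.
The last term of \eqref{eq:gain} is nonincreasing and $\alpha+\alpha'\le1$, so every point of a cell satisfies
\begin{equation}\label{eq:corner}
 \Psi(a,a')\le\Psi(\text{corner})+\sqrt T .
\end{equation}
This also holds at the moment just before a halving.

Let $d(J)\le\ell$ be the depth of $J$ in the dyadic tree.
Give the cell $J\times J'$ the weight
\begin{equation}\label{eq:weight}
 8^{-d(J)-d(J')}\exp\bigl(\eta\Psi(\text{corner})\bigr).
\end{equation}
The distribution $p_t$ selects a corner with probability proportional to its cell's weight at the start of round $t$.

The total weight is initially one.
Since $|G_t|\le1$, adding $G_t$ to $\Psi$ multiplies the total by at most $\exp(\eta\E_{p_t}G_t+\eta^2)$.
A halving replaces each affected cell by two.
By \eqref{eq:corner}, their combined weight is at most $(1+\exp(1))/8<1$ times the old weight.
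Comparing any final cell with the total therefore gives
\[
 \Psi(\text{corner})\le\sum_t\E_{p_t}G_t+\eta T+\frac{2\ell\ln8}\eta
 \le\sum_t\E_{p_t}G_t+(5\ell+1)\sqrt T .
\]
Let $\Psi^*$ be $\sqrt T$ plus the largest final value of $\Psi$ at a corner.
With \eqref{eq:corner}, this proves both inequalities in (a).

\subsection{Evaluating and approximating the weights}

For each of the three terms in \eqref{eq:gain}, keep a counter for every dyadic interval, storing only the nonzero ones.
In each round, split $\{\tau_{t,i},\dots,2^\ell-1\}$ into at most $\ell+1$ disjoint dyadic intervals.
Add $\alpha$, $\alpha'$ or $1$ to their counters, for $i=1,2,3$ respectively.
Then $\Psi(a,a')$ is a signed sum of the counters of the intervals containing $a$, $a'$ and $g(a,a')$, so it can be evaluated exactly in $O(\ell)$ operations.
There are at most $K^2=\softO(T)$ cells.
Scanning them gives the time bound in (a).
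Computing their normalized weights to $O(\log(\ell T))$ binary places gives (c).

For (b), define $\widetilde\Psi$ in the same way, with every counter rounded down to a multiple of $H$.
A point lies in $\ell+1$ dyadic intervals, so each of the three sums decreases by at most $(\ell+1)H\le\sqrt T$.
Hence $-1\le\eta(\Psi-\widetilde\Psi)\le2$.

Propose a cell according to \eqref{eq:weight} with $\widetilde\Psi$ in place of $\Psi$.
Accept it with probability $\exp(\eta(\Psi-\widetilde\Psi)-2)$, evaluated at its corner.
This probability lies in $[\exp(-3),1]$, so an expected constant number of proposals yields a sample from $p_t$.

The counters receive at most $3(\ell+1)T$ in total, so their rounded values change $O(\ell K)$ times.
Each change adds $\pm H$ to $\widetilde\Psi$ wherever one of $a$, $a'$ and $g(a,a')$ lies in a given interval.
It is thus the difference of two \emph{threshold updates}.
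A threshold update adds $\pm H$ at all corners with $\varphi\ge\tau$, for a function $\varphi$ that is nondecreasing in each coordinate.

\subsection{Maintaining the proposal distribution}

For $0\le i\le\ell$, coarsen both partitions by replacing each interval of depth greater than $i$ with its ancestor of depth $i$.
The products of the resulting intervals are the nodes on level $i$ of a tree, ordered by inclusion.
Each node has at most four children, and level $\ell$ consists of the cells.

A node stores an integer tag and a mass.
The tags on the path from the root to a cell sum to $\widetilde\Psi(\text{corner})/H$.
The mass of an internal node is $\exp(\eta H\cdot\text{tag})$ times the sum of its children's masses.
At a cell, that sum is replaced by $8^{-d(J)-d(J')}$.
Descending from the root and choosing children in proportion to their masses produces a proposal in $O(\ell)$ steps.

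Consider a threshold update.
Call a node \emph{cut} if $\varphi<\tau$ at its least point and $\varphi\ge\tau$ at its greatest point.
The nodes of one level form an array with at most $K$ rows and $K$ columns.
If a node is cut, then $\varphi\ge\tau$ throughout every node in both a later row and a later column.
Each diagonal therefore contains at most one cut node, and each level contains at most $2K$.

To perform the update, descend through the cut nodes.
Change the tag of each node reached on which $\varphi\ge\tau$ throughout, and recompute the masses on the way back.
A cut cell needs no change, because $\varphi<\tau$ at its corner.
This takes $O(\ell K)$ operations.

Halving an interval affects $O(K)$ nodes on each level, counting ancestors.
Create the new nodes with tag zero, set the tags of the $O(K)$ new cells to give the correct path sums, and recompute the affected masses.
This also takes $O(\ell K)$ operations.
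There are $O(\ell K)$ threshold updates and at most $2K$ halvings.
Including the samples, the expected total is $O(\ell^2K^2+\ell T)=O(\ell^4T)$ operations.

Tags and counters are stored exactly.
Masses are stored in floating point, with mantissas and exponents of $O(\log(\ell T))$ bits.
As in \cite[Appendix~D.3]{BG26a}, a mass is always recomputed from its tag and its children.
Relative errors therefore accumulate over the $\ell+1$ levels only, and not over time.
With a sufficiently large constant in the precision, and equally many coin flips for each random choice, every sample has a distribution within total variation distance $1/T$ of $p_t$.
Each operation costs $\softO(1)$ bit operations, which proves (b).\qed

\end{document}
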